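\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\suu}{\textsf{SUU}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Topt}{T_{\mathrm{OPT}}}
\newcommand{\defn}[1]{\textbf{\emph{#1}}}

\begin{document}
\title{Simpler Approximations for Multiprocessor Scheduling\\ Under Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

This paper gives short proofs of approximation guarantees for
\defn{multiprocessor scheduling under uncertainty} (\suu). In this problem,
$m$ machines must complete $n$ unit-length jobs, and each attempt by machine
$i$ at job $j$ fails independently with probability $q_{ij}$. Several machines
may attempt one job at the same time. The objective is the expected makespan.

Crutchfield, Dzunic, Fineman, Karger, and Scott gave a deterministic
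$O(\log\log\min\{m,n\})$-approximation for independent jobs. We reprove this
theorem from three short lemmas. We keep their idea of doubling the work given
to surviving jobs, but one argument now covers every round, and the cases
$m<n$ and $n\le m$ need no separate treatment. For precedence constraints that
form disjoint chains, we give a randomized $O(\log m)$-approximation with a
similarly short proof. This improves their ratio of
$O(\log(n+m)\log\log\min\{m,n\})$. With a known decomposition, it yields a
randomized $O(\log n\log m)$-approximation for directed forests.

\section{Introduction}

The \suu{} problem was introduced by Malewicz~\cite{Mal} to model computations
that are distributed over unreliable machines. A scheduler can protect a job
against failure by giving it to many machines, but those machines are then
unavailable to other jobs. The right compromise changes as jobs complete, so an
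approximation algorithm must compete with an optimum that adapts at every step.
Our purpose is to show that the known guarantees against this optimum need very
little machinery.

\subsection*{Related work}

Malewicz~\cite{Mal} showed that \suu{} is NP-hard even for independent jobs.
Lin and Rajaraman~\cite{LR} obtained an $O(\log n)$-approximation for
independent jobs, and polylogarithmic ratios for chains and forests.

The closest work to ours is that of Crutchfield et al.~\cite{CDFKS}, who
improved all three ratios. (Scott's thesis~\cite{Scott} concerns the related
problems with stochastic job lengths.) We know of no later simplification or
improvement. Their main theorem~\cite[Theorem~4]{CDFKS} is an
$O(\log\log\min\{m,n\})$-approximation for independent jobs. They replace
random failures by hidden random job lengths and proceed in rounds, doubling
the work given to each surviving job. The first round is bounded by a symmetry
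argument over random subsets of jobs, and later rounds by comparison with an
offline optimum. Each round solves a linear program, which is rounded by
grouping machines by speed and computing an integral flow. The schedule has two
endings. The one for $m<n$ is analyzed by following the maximum load through a
sequence of halvings.

For chains, they add a second flow rounding, a congestion theorem for random
delays~\cite{LMR,SSW}, and a tail bound for weighted sums of geometric
variables. Long jobs are set aside and passed to the algorithm for independent
jobs. A further reduction handles schedules of superpolynomial length.

\subsection*{Our results}

\begin{table}[t]
\centering
\small
\begin{tabular}{ccc}
\hline\hline
Precedence constraints & Crutchfield et al.~\cite{CDFKS} & This paper\\
\hline
Independent & $O(\log\log\min\{m,n\})$ & $O(\log\log\min\{m,n\})$\\
Disjoint chains & $O(\log(n+m)\log\log\min\{m,n\})$ & $O(\log m)$\\
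Directed forests & $O(\log n\log(n+m)\log\log\min\{m,n\})$ & $O(\log n\log m)$\\
\hline
\end{tabular}
\caption{Approximation ratios. In both papers, the schedule for independent
jobs is deterministic and the other two are randomized.}
\label{tab:ratios}
\end{table}

Table~\ref{tab:ratios} lists the bounds that we prove. For independent jobs we
take the hidden lengths, the doubling, and the truncated linear program
from~\cite{CDFKS}. Three observations replace the rest of their proof.
\begin{enumerate}
\item Running the jobs one at a time costs at most $\min\{m,n\}$ times the
optimum, and this cost is a sum over jobs. It therefore suffices to make
\emph{each} job survive with probability at most $1/\min\{m,n\}$. This removes
the case distinction and the load-halving argument.
\item The conditional expectation of the optimal schedule, scaled by $4$, is
feasible for the linear program of every round, including the first. This
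removes the random-subset argument and the offline optimum.
\item A vertex of the linear program can be rounded by moving each variable to
an adjacent integer, in the manner of Lenstra, Shmoys, and Tardos~\cite{LST}.
This removes the speed groups and their flow network.
\end{enumerate}
An accounting similar to the first observation appears, for identical machines
in a different model, in the work of Sagnol and Schmidt genannt
Waldschmidt~\cite{SS}.

For chains we use the linear program of~\cite{LR} and random
delays~\cite{LMR,SSW}. We round at random, in the spirit of~\cite{RT}, by giving
each job a Poisson number of attempts on each machine. The new ingredient is the
choice of the Poisson means, which treats long and short jobs alike. The
analysis then reduces to two exponential moments, and it does not use the
algorithm for independent jobs.

Crutchfield et al.\ suggested that the $\log\log$ factor could be removed from
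their bounds. Our results confirm this for chains and forests. They leave it
open for independent jobs. We do not revisit the stochastic-scheduling variants
in the appendix of~\cite{CDFKS}.

\subsection*{Paper organization}

Section~\ref{sec:prelim} defines the problem and proves the lemma that ends both
of our schedules. Section~\ref{sec:indep} proves the main theorem, and
Section~\ref{sec:chains} treats chains. Beyond elementary probability and linear
algebra, these sections use only Hall's theorem and polynomial-time algorithms
for linear programming and bipartite matching. Appendix~\ref{app:trees} treats
forests.

\section{Preliminaries}\label{sec:prelim}

This section fixes notation, mostly that of~\cite{CDFKS}, and recalls their
reformulation of the problem. It then bounds the cost of finishing leftover jobs
one at a time.

\subsection*{The \suu{} problem}

An instance has a set $J$ of $n$ jobs, a set $M$ of $m$ machines, failure
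probabilities $q_{ij}\in[0,1]$, and a directed acyclic graph $G$ on $J$. A job is
\defn{eligible} if it is uncompleted and all its predecessors in $G$ have
completed. In each timestep, each machine idles or attempts one eligible job. An
attempt by machine $i$ at job $j$ fails with probability $q_{ij}$, independently
of all other attempts. A job completes as soon as some attempt at it succeeds.
We assume that every job $j$ has $q_{ij}<1$ for some $i$. The jobs are
\defn{independent} if $G$ has no edges.

Write $\mu=\min\{m,n\}$ and $\ell_{ij}=-\log q_{ij}\in[0,\infty]$, with the
convention $0\cdot\infty=0$. The \defn{log mass} of a job is the sum of
$\ell_{ij}$ over the attempts made at it so far. The symbol $\log$ denotes the
base-$2$ logarithm. Inside $O(\cdot)$, logarithmic factors are read as at
least~$1$.

\subsection*{Schedules}

A \defn{schedule} chooses each step's assignment from the \defn{history}, that
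is, the record of which jobs completed at which earlier steps. A randomized
schedule also has private random bits. A schedule is \defn{semioblivious} if it
is divided into finite rounds and fixes all assignments of a round when that
round starts.

Let OPT be a schedule of minimum expected makespan, and let $\Topt\ge1$ be its
makespan. An \defn{$\alpha$-approximation} is a schedule with expected makespan
at most $\alpha\,\E[\Topt]$ that computes each step's assignment in polynomial
time (expected polynomial time if it is randomized).\footnote{Like~\cite{CDFKS},
we treat the $\ell_{ij}$ as exactly known. If only rational $q_{ij}$ are given,
round the coefficients $a_{ij}$ of Section~\ref{sec:indep} down to rationals,
losing at most a factor of $2$. The constant $4$ in Lemma~\ref{lem:lower} becomes
$8$, and the constant $5$ in Theorem~\ref{thm:main} becomes $9$.}

\subsection*{Problem reformulation}

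Following~\cite{CDFKS}, we give the jobs independent hidden \defn{lengths}
$X_j>0$ with $\Pr\{X_j>s\}=2^{-s}$, and let job $j$ complete when its log mass
reaches $X_j$.

To see that this is the same process, fix the schedule's random bits and a
history $h$. The history determines all assignments so far, and it occurs
exactly when each $X_j$ lies in a certain interval. For an uncompleted job of log
mass $w_j$, that interval is $(w_j,\infty)$. Given $h$, the lengths are thus still
independent, and every uncompleted job satisfies
\begin{equation}\label{eq:memoryless}
\Pr\{X_j>w_j+s\mid h\}=2^{-s}.
\end{equation}
If the machines in a set $A$ attempt $j$ next, then $j$ survives with probability
$2^{-\sum_{i\in A}\ell_{ij}}=\prod_{i\in A}q_{ij}$, independently of the other
jobs, as required.

Throughout, we run our schedule and OPT on the same lengths. In the execution of
OPT, let $N_{ij}$ count the attempts by machine $i$ at job $j$, and let $D_j$
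count the steps in which some machine attempts $j$. At most $\mu$ jobs are
attempted in any step, so
\begin{equation}\label{eq:opt}
\sum_i \ell_{ij}N_{ij}\ge X_j,\qquad
\sum_j N_{ij}\le \Topt,\qquad
\sum_j D_j\le \mu\,\Topt .
\end{equation}

\subsection*{Finishing serially}

To \defn{finish serially} is to take the uncompleted jobs in an order consistent
with $G$ and run each on all machines until it completes.

\begin{lemma}\label{lem:serial}
Suppose that a schedule is stopped at a point where each job is uncompleted with
probability at most $1/\mu$. Then finishing serially takes expected time at most
$\E[\Topt]$.
\end{lemma}
\begin{proof}
Let $s_j$ be the number of steps that all machines together need to give job $j$
log mass $X_j$, starting from zero. No schedule is faster, so $s_j\le D_j$. By
\eqref{eq:memoryless}, if $j$ is uncompleted at the stopping point, its turn
lasts $\E[s_j]$ steps in expectation. The expected total is therefore at most
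$\frac1\mu\sum_j\E[D_j]$, which is at most $\E[\Topt]$ by \eqref{eq:opt}.
\end{proof}

\section{Independent Jobs}\label{sec:indep}

This section proves the main theorem. We first show how to give a set of jobs a
prescribed log mass in one round. We then run such rounds with doubling targets.

\subsection*{An oblivious round}

Given a nonempty set $S\subseteq J$ and a target $L>0$, put
$a_{ij}=\min\{1,\ell_{ij}/L\}$. Let $t(S,L)$ be the optimal value of the linear
program
\begin{equation}\tag{LP1}\label{lp1}
\begin{aligned}
\min\ t\qquad\text{s.t.}\qquad
\textstyle\sum_{i\in M} a_{ij}x_{ij}&\ge 2 &&\forall j\in S,\\
\textstyle\sum_{j\in S} x_{ij}&\le t &&\forall i\in M,\\
x_{ij}&\ge0 &&\forall i\in M,\ j\in S.
\end{aligned}
\end{equation}
The first lemma bounds this value when the jobs in $S$ have already survived
nearly $L$ units of log mass.

\begin{lemma}\label{lem:lower}
Let $h$ be a history of a deterministic schedule, after which every job in $S$ is
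uncompleted and has log mass at least $L-1$. Then
$t(S,L)\le 4\,\E[\Topt\mid h]$.
\end{lemma}
\begin{proof}
Let $j\in S$. If $X_j\ge L$, then $\sum_i a_{ij}N_{ij}\ge1$. Indeed, either OPT
attempts $j$ on a machine with $a_{ij}=1$, or the sum equals
$\sum_i\ell_{ij}N_{ij}/L\ge X_j/L$. By \eqref{eq:memoryless}, we have
$\Pr\{X_j\ge L\mid h\}\ge1/2$. Hence $x_{ij}=4\,\E[N_{ij}\mid h]$ satisfies the
job constraints. By \eqref{eq:opt}, it satisfies the machine constraints with
$t=4\,\E[\Topt\mid h]$.
\end{proof}

The second lemma rounds \eqref{lp1}. Its proof adapts the vertex argument
of~\cite{LST}.

\begin{lemma}\label{lem:round}
In polynomial time one can find integers $y_{ij}\ge0$ with
$\sum_i\ell_{ij}y_{ij}\ge L$ for every $j\in S$ and
$\sum_{j\in S} y_{ij}\le t(S,L)+1$ for every $i\in M$.
\end{lemma}
\begin{proof}
Fix $t=t(S,L)$ and compute a vertex $x$ of the resulting polytope. Consider the
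matrix of the job and machine constraints. The columns of the pairs $(i,j)$ with
$x_{ij}>0$ are linearly independent, since a dependence $v$ would make both
$x\pm\varepsilon v$ feasible for small $\varepsilon$. Column $(i,j)$ is zero
outside the rows of machine $i$ and job $j$, so any $r$ of these pairs involve at
least $r$ rows. By Hall's theorem, we can match each such pair to its machine or
to its job, using no machine or job twice.

Round $x_{ij}$ up if its pair is matched to the machine, and down otherwise. Each
machine's load rises by at most $1$. Each job's sum $\sum_i a_{ij}x_{ij}$ falls by
at most $1$, because $a_{ij}\le1$. Thus
$\sum_i\ell_{ij}y_{ij}\ge L\sum_i a_{ij}y_{ij}\ge L$.
\end{proof}

A \defn{round with target $L$} applies Lemma~\ref{lem:round} to the current set
$S$ of uncompleted jobs. Each machine $i$ then goes through $S$ in a fixed order
and spends $y_{ij}$ steps on job $j$, idling if $j$ has already completed. The
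round lasts at most $t(S,L)+1$ steps, and each job that survives it gains log mass
at least $L$.

\subsection*{A semioblivious $O(\log\log\min\{m,n\})$-approximation}

Let $K=\lceil\log(1+\log\mu)\rceil$. The schedule DOUBLE runs $K$ rounds, with
targets $1,2,4,\dots,2^{K-1}$, and then finishes serially. It stops early if no
jobs remain. It is deterministic and computable in polynomial time. It is also
semioblivious, where each serial step counts as a round.

\begin{theorem}\label{thm:main}
For independent jobs, DOUBLE has expected makespan at most $(5K+1)\,\E[\Topt]$.
In particular, it is an $O(\log\log\min\{m,n\})$-approximation.
\end{theorem}
\begin{proof}
A job that survives $k\ge0$ rounds has log mass at least $2^k-1$. So
Lemma~\ref{lem:lower} applies to the next round, whose target is $2^k$. Averaging
over the history, that round has expected length at most
$4\,\E[\Topt]+1\le5\,\E[\Topt]$.

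Job $j$ survives all $K$ rounds only if $X_j>2^K-1\ge\log\mu$, which has
probability at most $1/\mu$. By Lemma~\ref{lem:serial}, finishing serially adds at
most $\E[\Topt]$.
\end{proof}

\begin{remark}
The same lemmas cover the original schedule of~\cite{CDFKS}, for $\mu\ge2$. It
uses targets $\frac12,1,2,\dots$, the last of which is at least $2\log\mu$, and
it meets each target within a constant factor of the least possible time. By
Lemmas~\ref{lem:lower} and~\ref{lem:round}, that least time has expectation at
most $5\,\E[\Topt]$. For $n\le m$ the schedule finishes serially, and
Lemma~\ref{lem:serial} applies. For $m<n$ it repeats its last round, with
completed jobs skipped as in the analysis of~\cite{CDFKS}. If that round has
length $Y$, it contains at most $mY$ attempts, and each of its jobs reaches the
$r$th repetition with probability at most $m^{-2r}$. The repetitions therefore
take expected time at most $mY\sum_{r\ge1}m^{-2r}\le Y$.
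\end{remark}

\section{Jobs with Chain-Like Precedence Constraints}\label{sec:chains}

This section gives an $O(\log m)$-approximation when $G$ consists of disjoint
directed paths, called chains. As in~\cite{LR,CDFKS}, the chains start after
random delays and advance in parallel, in \defn{supersteps} that may each take
several timesteps. We show that $O(\E[\Topt])$ supersteps complete any given chain
with probability at least $1-1/m$, and that a superstep has expected length
$O(\log m)$. Lemma~\ref{lem:serial} handles the jobs that remain.

\subsection*{Finding an assignment with low load and length}

Let $p_{ij}=1-q_{ij}$. Up to a constant in its first constraint, the following
linear program is that of~\cite{LR}.
\begin{equation}\tag{LP2}\label{lp2}
\begin{aligned}
\min\ t\qquad\text{s.t.}\qquad
\textstyle\sum_{i\in M} p_{ij}x_{ij}&\ge 1 &&\forall j\in J,\\
\textstyle\sum_{j\in J} x_{ij}&\le t &&\forall i\in M,\\
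\textstyle\sum_{j\in C} d_j&\le t &&\text{for every chain } C,\\
0\le x_{ij}&\le d_j &&\forall i\in M,\ j\in J,\\
d_j&\ge1 &&\forall j\in J.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:lp2}
The optimal value of \eqref{lp2} is at most $\E[\Topt]$.
\end{lemma}
\begin{proof}
Take $x_{ij}=\E[N_{ij}]$, $d_j=\E[D_j]$, and $t=\E[\Topt]$. Given the history,
job $j$ completes in a step of OPT with probability at most the sum of $p_{ij}$
over the machines attempting it. Taking expectations and summing over steps gives
$1\le\sum_i p_{ij}\E[N_{ij}]$. The remaining constraints hold for
$(N_{ij},D_j,\Topt)$ in every execution. For the chain constraints, this is
because a chain has at most one eligible job at a time.
\end{proof}

\subsection*{The schedule}

Compute an optimal solution $(x,d,t)$ of \eqref{lp2}, and set
\[
H=\lceil t\rceil\le2\,\E[\Topt],\qquad
\Lambda=\lceil\ln m\rceil,\qquad
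\theta=\frac{\Lambda}{H},\qquad
\rho_j=\theta+\frac1{d_j}.
\]
The schedule POISSON draws a delay $\delta_C$ for each chain $C$, independently
and uniformly from $\{0,\dots,H-1\}$. It then runs supersteps $s=1,\dots,4H$ as
follows.
\begin{enumerate}
\item In each chain $C$ with $\delta_C<s$, the first uncompleted job, if there is
one, is \defn{active} for this superstep.
\item For each active job $j$ and each machine $i$, draw an independent Poisson
number with mean $\rho_jx_{ij}$. Machine $i$ spends that many steps on $j$, idling
if $j$ has already completed.
\item The \defn{congestion} $c_i$ is the sum of the numbers drawn for machine $i$.
The superstep lasts $\max\{1,\max_i c_i\}$ timesteps.
\end{enumerate}
Afterwards, POISSON finishes serially. Every Poisson mean is at most $\Lambda+1$,
so the draws take expected polynomial time.

The two terms of $\rho_j$ have separate roles. The term $1/d_j$ moves a chain at
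the pace set by \eqref{lp2}. The term $\theta$ makes it unlikely that a chain
falls far behind, and it adds at most $\Lambda$ to any machine's expected
congestion.

\subsection*{Completing a chain}

For the analysis, let the supersteps continue forever, and let $g_j$ be the number
of supersteps in which job $j$ is active. This number depends only on $X_j$ and on
the successive draws made for $j$. Hence the $g_j$ and the delays are mutually
independent.

\begin{lemma}\label{lem:length}
Every job satisfies $\E[g_j]\le2d_j$. Every chain completes within $4H$ supersteps
with probability at least $1-1/m$.
\end{lemma}
\begin{proof}
A Poisson variable $R$ with mean $\lambda$ satisfies
\begin{equation}\label{eq:poisson}
\E[z^R]=e^{\lambda(z-1)}.
\end{equation}
Taking $z=q_{ij}$ for each machine, an active job $j$ survives a superstep with
probability $\exp(-\rho_j\sum_i p_{ij}x_{ij})\le e^{-\rho_j}$. So $g_j$ is
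stochastically dominated by $1$ plus an exponential variable of rate $\rho_j$.
Since $d_j\ge1$, it follows that $\E[g_j]\le1+1/\rho_j\le2d_j$ and
\[
\E[e^{\theta g_j}]\le e^{\theta}\,\frac{\rho_j}{\rho_j-\theta}
=e^{\theta}(1+\theta d_j)\le e^{2\theta d_j}.
\]
A chain $C$ is uncompleted after $4H$ supersteps only if $\sum_{j\in C}g_j>3H$. By
Markov's inequality, this has probability at most
\[
e^{-3\theta H}\prod_{j\in C}e^{2\theta d_j}\le e^{-\theta H}=e^{-\Lambda}\le 1/m .
\qedhere
\]
\end{proof}

\subsection*{Bounding congestion}

It remains to count the timesteps in a superstep. We need only their expectation,
so there is no union bound over time and no restriction on the size of $H$.

\begin{lemma}\label{lem:congestion}
Each superstep has expected length at most $3\Lambda+7$.
\end{lemma}
\begin{proof}
Fix a superstep and a machine $i$. For each chain $C$, let $Z_C=x_{ij}/d_j$ if
$j\in C$ is active, and let $Z_C=0$ if $C$ has no active job. The $Z_C$ are
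independent and lie in $[0,1]$. Once all the numbers $g_{j'}$ are fixed, at most
$g_j$ of the $H$ possible delays make $j$ active in this superstep. So $j$ is
active with probability at most $\E[g_j]/H\le2d_j/H$, and
\[
\sum_C\E[Z_C]\le\sum_{j\in J}\frac{2x_{ij}}{H}\le2 .
\]
Given the active jobs, $c_i$ is Poisson with mean
$\sum_{j\text{ active}}\rho_jx_{ij}\le\Lambda+\sum_C Z_C$. Apply
\eqref{eq:poisson} with $z=2$, and use $e^u\le1+2u$ for $u\in[0,1]$, to get
\[
\E[2^{c_i}]\le e^{\Lambda}\prod_C\E[e^{Z_C}]
\le e^{\Lambda}\prod_C\bigl(1+2\,\E[Z_C]\bigr)\le e^{\Lambda+4}.
\]
By Jensen's inequality,
$\E[\max_i c_i]\le\log\sum_i\E[2^{c_i}]\le\log e^{2\Lambda+4}\le3\Lambda+6$. The
superstep is at most one timestep longer than $\max_i c_i$.
\end{proof}

\begin{theorem}\label{thm:chains}
If the precedence constraints form disjoint chains, then POISSON has expected
makespan at most $(24\lceil\ln m\rceil+57)\,\E[\Topt]$. In particular, it is a
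randomized $O(\log m)$-approximation.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:lp2} and~\ref{lem:congestion}, the supersteps take expected
time at most $4H(3\Lambda+7)\le(24\Lambda+56)\,\E[\Topt]$. By
Lemma~\ref{lem:length}, each job survives them with probability at most
$1/m\le1/\mu$. By Lemma~\ref{lem:serial}, finishing serially adds at most
$\E[\Topt]$.
\end{proof}

\section{Conclusion}

Both of our schedules make each job unlikely to survive, and then pay for the
survivors by linearity of expectation. This gives a short proof of the
$O(\log\log\min\{m,n\})$ bound for independent jobs, and a randomized $O(\log m)$
bound for chains. We do not know whether independent jobs admit a constant ratio.
We also do not know whether the bound for chains can be lowered to
$O(\log\min\{m,n\})$. In our analysis, only the maximum over machines in
Lemma~\ref{lem:congestion} stands in the way.

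\appendix

\section{Jobs with Tree-Like Precedence Constraints}\label{app:trees}

We pass from chains to forests in the same way as~\cite{LR,CDFKS}. Call $G$ a
\defn{directed forest} if its underlying undirected graph is a forest. We use the
following result of Kumar, Marathe, Parthasarathy, and Srinivasan~\cite{KMPS}.
The vertices of an $n$-vertex directed forest can be partitioned in polynomial
time into $O(\log n)$ ordered blocks, so that each block induces disjoint directed
paths and every edge between two blocks points to the later one.

\begin{theorem}
If the precedence constraints form a directed forest, then \suu{} has a randomized
$O(\log n\log m)$-approximation.
\end{theorem}
\begin{proof}
Run POISSON to completion on each block in order. This respects all precedence
constraints. The proofs of Lemmas~\ref{lem:serial} and~\ref{lem:lp2} remain valid
when the sums over jobs are restricted to one block, while $N_{ij}$, $D_j$, and
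$\Topt$ refer to the whole instance. The proof of Theorem~\ref{thm:chains}
therefore bounds the expected time for each block by $O(\log m)\,\E[\Topt]$.
Summing over the $O(\log n)$ blocks gives the claim.
\end{proof}

\end{document}
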